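# Stable Category Learning in Fuzzy ART: A Short Proof for Fast Learning with Complement Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of the Stable Category Learning Theorem of Carpenter, Grossberg, and Rosen. The setting is Fuzzy ART with complement coding and fast learning, with an uncommitted node always available. Dimension, vigilance, and the analog or binary input sequence are arbitrary. A category is defined as the set of inputs that would leave its weight vector unchanged. Written in coordinates, this set is a box. Three inequalities, read directly from the algorithm, then show that boxes grow, converge, and obey the vigilance bound, and that learning takes one pass in the conservative limit. The proof needs no MAX operator, no calculation of how a box expands, and no ranking of the categories that contain an input. One further inequality bounds the recoding caused by a repeated input when the choice and vigilance parameters are positive.

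**Keywords**—Adaptive resonance theory, Fuzzy ART, Complement coding, Fast learning, Stability, One-pass learning.

## 1. INTRODUCTION: A CATEGORY AS THE SET OF INPUTS THAT LEAVE IT UNCHANGED

Fuzzy ART (Carpenter, Grossberg, & Rosen, 1991; hereafter CGR) extends the binary ART 1 network (Carpenter & Grossberg, 1987) to analog patterns. Its main theorem concerns complement coding with fast learning. Categories are then stable, growing boxes whose size is limited by vigilance. In the conservative limit, moreover, a repeated input causes neither reset nor learning.

Later studies developed a finer picture. Huang, Georgiopoulos, and Heileman (1995) established template, access, reset, and stabilization properties. Georgiopoulos, Fernlund, Bebis, and Heileman (1996) analyzed the order of search. Anagnostopoulos and Georgiopoulos (2002) derived learning properties from the geometry of regions attached to each category. Brito da Silva, Elnabarawy, and Wunsch (2019) survey the field.

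The customary argument translates matching and learning into operations on rectangles and then reasons about those operations. The proof below omits this translation. It starts from the inequality $\mathbf w\le\mathbf I$ between a weight vector and an input. This inequality says at once that the input lies in a box, that learning would change nothing, and that the conservative choice value is maximal.

The ingredients are known. CGR use both the lower bound on the weight norm and the preference for fuzzy subset choices. They also deduce that an input inside a box leaves its weights unchanged. The same set is the *representation region* of Anagnostopoulos and Georgiopoulos (2002). Learning a box by keeping the tightest valid coordinate constraints is the closure algorithm of learning theory (Helmbold, Sloan, & Warmuth, 1990). The contribution here is a shorter route from the algorithm to the full theorem.

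Section 2 states the algorithm. Section 3 contains the proof, which invokes no earlier result. Section 4 treats positive choice parameters, and Section 5 shows what stability does not imply. Section 6 compares the proof with its predecessors.

## 2. SUMMARY OF THE FAST-LEARN ALGORITHM

Vector inequalities are componentwise, $\wedge$ is the componentwise minimum, and $|\mathbf x|$ is the sum of the components of a nonnegative vector $\mathbf x$.

**Input vector:** A pattern $\mathbf a\in[0,1]^M$ is presented in complement coded form,

$$\mathbf I=(a_1,\dots,a_M,\,1-a_1,\dots,1-a_M),\qquad |\mathbf I|=M. \tag{1}$$

**Weight vector:** Node $j$ has a weight vector $\mathbf w_j$ with $2M$ components, all initially 1. The node is *uncommitted* until it codes an input.

**Category choice:** Given a choice parameter $\alpha\ge0$, nodes are tried in decreasing order of

$$T_j=\frac{|\mathbf I\wedge\mathbf w_j|}{\alpha+|\mathbf w_j|}, \tag{2}$$

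with ties going to the smaller index.

**Resonance or reset:** Given a vigilance $\rho\in[0,1]$, the node $J$ being tried *codes* the input if

$$|\mathbf I\wedge\mathbf w_J|\ge\rho M. \tag{3}$$

Otherwise it is *reset*, and the next node is tried.

**Learning:** Only the node that codes the input is updated, by

$$\mathbf w_J^{(\mathrm{new})}=\mathbf I\wedge\mathbf w_J^{(\mathrm{old})}. \tag{4}$$

**Capacity:** CGR take for granted that every search ends in resonance. To ensure this, an uncommitted node is assumed always to be available. Such a node satisfies eqn (3) and has a positive choice value. Every search therefore ends at a node with $T_J>0$. In particular, no weight vector becomes zero, and eqn (2) is defined even at $\alpha=0$.

**Conservative limit:** This is the limit $\alpha\to0$. Its only property used below is that the first node tried maximizes

$$S_j=\frac{|\mathbf I\wedge\mathbf w_j|}{|\mathbf w_j|}. \tag{5}$$

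The property holds under each usual reading of the limit: setting $\alpha=0$, letting $\alpha\downarrow0$ at each presentation, or fixing a sufficiently small $\alpha>0$ for a given finite input set. In the last two cases only finitely many ratios are compared, since each committed weight vector is a minimum of inputs. Strict inequalities among these ratios persist for small $\alpha$.

## 3. CATEGORY BOXES AND ONE-PASS LEARNING

**Boxes:** Let $R_j$ be the set of patterns $\mathbf a$ for which $\mathbf I\wedge\mathbf w_j=\mathbf w_j$, that is, $\mathbf w_j\le\mathbf I$. By eqn (1),

$$R_j=\{\mathbf a:\ w_{ji}\le a_i\le 1-w_{j,M+i}\ \text{ for } i=1,\dots,M\}. \tag{6}$$

When nonempty, this is a hyper-rectangle. Its size, the sum of its $M$ side lengths, is

$$|R_j|=M-|\mathbf w_j|. \tag{7}$$

**Growth:** The vector tested in eqn (3) is the vector stored in eqn (4). Hence, whenever $J$ codes $\mathbf a$,

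$$\mathbf w_J^{(\mathrm{new})}\le\mathbf w_J^{(\mathrm{old})},\qquad \mathbf w_J^{(\mathrm{new})}\le\mathbf I,\qquad |\mathbf w_J^{(\mathrm{new})}|\ge\rho M. \tag{8}$$

By the first inequality, boxes never shrink, and the weights, being nonnegative, converge. By the second, $\mathbf a$ lies in $R_J$ from then on. By the third and the initial condition, $|\mathbf w_j|\ge\rho M$ for all nodes at all times. Thus $|R_j|\le M(1-\rho)$, by eqn (7).

**Repetition:** Suppose that $\mathbf a$ is presented again in the conservative limit. Every $S_j$ is at most 1, with equality exactly when $\mathbf a\in R_j$. Since some box contains $\mathbf a$, the first node tried has $S_J=1$, so $\mathbf I\wedge\mathbf w_J=\mathbf w_J$. The test (3) now reads $|\mathbf w_J|\ge\rho M$, which always holds, and the update (4) changes nothing.

This proves the theorem.

**THEOREM (Stable Category Learning; CGR):** *Let $M\ge1$ and $\rho\in[0,1]$. Present any finite or infinite sequence of patterns in $[0,1]^M$ to Fuzzy ART with complement coding, fast learning, and an uncommitted node always available.*

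*(a) For every $\alpha\ge0$, and in the conservative limit, each committed category is a hyper-rectangle $R_j$ containing all the patterns it has coded. It is stable: $\mathbf w_j$ and $|\mathbf w_j|$ are nonincreasing and converge, so $R_j$ grows monotonically and its corners converge. At all times,*

$$|R_j|=M-|\mathbf w_j|\le M(1-\rho).$$

*(b) In the conservative limit, a pattern that has been presented once causes no reset and no weight change at any later presentation, whatever inputs intervene.*

**Agreement with the original boxes:** CGR write $\mathbf w_j=(\mathbf u_j,\mathbf 1-\mathbf v_j)$ and take the box with corners $\mathbf u_j$ and $\mathbf v_j$. This is exactly eqn (6). Their description of a committed $R_j$ as the smallest box containing its coded patterns also follows. By eqn (4), each component of $\mathbf w_j$ equals the corresponding component of some coded input, so every face of $R_j$ touches a coded pattern.

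**Limited memory:** With a fixed number of nodes, an input may be rejected by all of them. For example, with one node and $\rho=1$, a second distinct pattern causes reset every time it appears. Some capacity assumption is therefore necessary in (b). Without it, the proof above still gives (a). It also gives (b) for every pattern that has been coded, provided the first node tried maximizes eqn (5). Here $S_j$ is read as 1 if $\mathbf w_j=\mathbf 0$, a case possible only when $\rho=0$.

## 4. FUZZY ART WITHOUT THE CONSERVATIVE LIMIT

The same facts describe repeated inputs when $\alpha>0$. Let $\mathbf a$ have been coded earlier by node $k$, so that $\mathbf I\wedge\mathbf w_k=\mathbf w_k$. Let $J$ be the first node tried, and put $d=|\mathbf w_J|-|\mathbf I\wedge\mathbf w_J|\ge0$. Clearing denominators in $T_J\ge T_k$ gives

$$|\mathbf w_k|\,d\le\alpha\bigl(|\mathbf I\wedge\mathbf w_J|-|\mathbf w_k|\bigr). \tag{9}$$

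The left side is nonnegative, so $|\mathbf I\wedge\mathbf w_J|\ge|\mathbf w_k|\ge\rho M$. Node $J$ therefore codes the input, and its norm falls by $d$. Inserting $|\mathbf w_k|\ge\rho M$ and $|\mathbf I\wedge\mathbf w_J|\le M$ into eqn (9) yields

$$\rho\,d\le\alpha(1-\rho). \tag{10}$$

If all pattern components are multiples of $1/L$ for a positive integer $L$, then so are all weights, and so is $d$. In that case $d<1/L$ forces $d=0$. This establishes the following.

**PROPOSITION (Repeated Inputs):** *In the system of Section 2 with $\alpha>0$, a repeated pattern causes no reset. If $\rho>0$, each repetition lowers the norm of the chosen weight vector by at most $\alpha(1-\rho)/\rho$. If all pattern components are multiples of $1/L$ and $\alpha L(1-\rho)<\rho$, a repetition changes no weight.*

Reset properties and small-$\alpha$ stabilization results of this kind, notably for binary inputs, go back to Huang et al. (1995). No priority is claimed for them.

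**The limit cannot be dropped from (b):** Take $M=1$, $\rho=3/4$, any $\alpha\in(0,1]$, and $\varepsilon=\alpha/8$. Present

$$0,\quad \tfrac14,\quad \tfrac14+\varepsilon,\quad \tfrac14 .$$

Node 1 codes the first pattern. It also codes the second, since eqn (3) holds and its choice value $3/(4\alpha+4)$ exceeds the uncommitted value $1/(\alpha+2)$. The third pattern fails eqn (3) at node 1 and commits node 2. At the fourth presentation,

$$T_2=\frac{1-\varepsilon}{\alpha+1}>T_1=\frac{3}{4\alpha+3}>\frac1{\alpha+2},$$

because $\varepsilon<\alpha/(4\alpha+3)$. Node 2 satisfies eqn (3), and its box expands in response to a repeated pattern.

## 5. STABILITY ON INFINITE INPUT SEQUENCES

Stability in the theorem means monotone convergence of the weights, as in CGR. Two stronger readings are false, even in the conservative limit. In both examples $\rho=3/4$, and an uncommitted node has $S_j=1/2$.

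**Weights need not become constant:** Let $M=1$, and present $a^{(n)}=(1-1/n)/4$ for $n=1,2,\dots$. For $n\ge2$, node 1 satisfies eqn (3) and has $S_1\ge3/4$. It codes every pattern, and $R_1=[0,a^{(n)}]$ grows at every step.

**The number of categories need not be finite:** Let $M=2$. For $n=1,2,\dots$, present $(0,1/n)$ and then $(1/2,1/n)$. Suppose that the earlier pairs have produced the boxes $[0,1/2]\times\{1/m\}$ for $m<n$. Each has $|\mathbf w_m|=3/2=\rho M$ and contains neither new pattern, so it fails eqn (3) for both. The first new pattern thus commits node $n$. For the second, $|\mathbf I\wedge\mathbf w_n|=3/2$ and $S_n=3/4$, so $R_n$ becomes $[0,1/2]\times\{1/n\}$. By induction, infinitely many nodes are committed.

The requirement of finitely many clusters, which is part of the notion of stability in Moore (1989), therefore cannot be added to the theorem for arbitrary analog sequences. For a finite input set in the conservative limit, both stronger properties follow from (b).

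## 6. COMPARISON OF STABILITY PROOFS

The geometric part of the original proof occupies CGR eqns (18)–(36). It introduces the MAX operator and the expanded box $R_J\oplus\mathbf a$. Two calculations with complements, carried out for $M=2$, turn the match test into a bound on $|R_J\oplus\mathbf a|$ and the learning law into $R_J\mapsto R_J\oplus\mathbf a$. The corners in dimension $M$ are then expressed through all previously coded patterns, and the size is computed from those expressions. The account of Brito da Silva et al. (2019, Section 2.1.3) likewise obtains the size bound through $R_J\oplus\mathbf a$.

Section 3 replaces this development with eqns (6)–(8). Since a box is defined by $\mathbf w_j\le\mathbf I$, its growth and its retention of old patterns both follow from transitivity of $\le$. Its size is read from the current weights, in every dimension at once, and the expanded box is never calculated.

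For one-pass learning, the central observation remains that of CGR: a fuzzy subset choice persists and has maximal choice value. Their argument goes on to identify the winner as a subset choice of largest norm. That step is unnecessary. Every stored vector already satisfies the vigilance bound, so every subset choice resonates. One invariant thus gives both the size bound and the absence of reset, however ties in eqn (5) are broken.

This step-by-step comparison is confined to the original proof and the survey's account. The other studies cited in Section 1 address finer questions, such as the order of search and the shape of the match and choice regions. The proof in Section 3 needs none of that information.
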